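# Short Proofs for Sets with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

## One Count for QFBAPA and One Element for I-Trees

## Abstract

Constraints that relate finite sets to their sizes can describe typestates and data structure invariants. Marnette, Kuncak and Rinard proved that satisfiability for Quantifier-Free Boolean Algebra with Presburger Arithmetic (QFBAPA) is in PSPACE. Kuncak and Rinard later lowered the bound to NP using two theorems of integer programming. One limits the number of nonzero entries in a solution, and the other limits their magnitude.

We give a self-contained proof of the NP bound, and hence of the PSPACE bound. A single short count, applied to the lexicographically least solution, takes the place of both theorems.

We also reprove the polynomial-time result of Marnette, Kuncak and Rinard on satisfiability and entailment for i-trees, which are tree-shaped constraints with independent views and independent signatures. The proof propagates intervals up a binary tree while following a single element. It needs no rewriting system.

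## 1. Introduction

A program analysis often summarizes a container, or the objects in a given typestate, by a finite set. It must then decide formulas about inclusion, disjointness and size. Marnette, Kuncak and Rinard [9] proved two upper bounds for such formulas, and this paper gives short proofs of both.

**Sets with arithmetic.** Theorem 1 of [9] places QFBAPA satisfiability in PSPACE. A formula has exponentially many Venn regions, and their sizes are unbounded. The proof in [9] bounds the sizes by a theorem of Papadimitriou [11] and searches the regions with an alternating algorithm.

The simplest later proof we know is that of Kuncak and Rinard [8], which gives membership in NP. It discards most regions by a theorem of Eisenbrand and Shmonin [4]. It then relies on quantifier-free Presburger arithmetic being in NP, a separate theorem classically proved with determinant estimates and polyhedral arguments.

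**Sets in a hierarchy.** The second result of [9] is that satisfiability and entailment of *i-trees* are decidable in polynomial time. Its proof introduces twelve rewriting rules, analyzes their interaction, and builds countermodels from the normal form for each kind of consequence.

Our contributions are the following.

- **QFBAPA is in NP, by one count** (Theorem 1). The matrix of a linear system is injective on the nonnegative integer points that lie coordinatewise below its lexicographically least solution. Counting the points with a small image shows that this solution is both sparse and small. The proof covers the whole logic, with binary constants and divisibility, and quotes no result of integer programming.

- **I-trees are tractable, by following one element** (Theorems 2 and 3). The possible sizes of a set form an interval that can be computed bottom-up. A failed inclusion or disjointness is witnessed by one element, and deleting that element moves the intervals only slightly. This leaves polynomially many cases.

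We prove the complexity bounds of [9] with different algorithms, and make no claims about the particular procedures or normal forms of [9].

Section 2 defines QFBAPA, and Section 3 proves Theorem 1. Sections 4–6 treat i-trees and are independent of Section 3. Section 7 credits the ideas we reuse.

## 2. Formulas on Sets with Cardinalities

$$
\begin{aligned}
F &::= \mathit{Atom} \mid F_1\wedge F_2 \mid F_1\vee F_2 \mid \neg F\\
\mathit{Atom} &::= B_1=B_2 \mid B_1\subseteq B_2 \mid T_1=T_2 \mid T_1\le T_2 \mid K \text{ dvd } T\\
B &::= s \mid \mathbf 0 \mid \mathbf 1 \mid B_1\cup B_2 \mid B_1\cap B_2 \mid B^c\\
T &::= i \mid K \mid T_1+T_2 \mid K\cdot T \mid |B|
\end{aligned}
$$

**Figure 1.** The syntax of QFBAPA, from [9]

***The logic.*** In Figure 1, set variables $s$ range over the subsets of a finite universe $\mathbf 1$, whose size is not fixed in advance. Integer variables $i$ range over $\mathbb Z$, and constants $K\in\mathbb Z$ are written in binary. The atom $K \text{ dvd } T$ says that $T$ is a multiple of $K$. The variable MAXC of [9] is the term $|\mathbf 1|$. Conjunctions of atoms $|B|=K$ with $K\ge0$ are called *CBAC constraints*.

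**Preliminaries.** We write $\mathbb N=\{0,1,\dots\}$ and $[a..b]=\{k\in\mathbb Z\mid a\le k\le b\}$. On vectors, $\le$ and $\lfloor\cdot\rfloor$ act coordinatewise, and $\|\cdot\|$ is the maximum norm.

## 3. An NP Algorithm for QFBAPA

The algorithm in Figure 2 guesses a short description of a model and evaluates the formula in it. Its completeness rests on the following lemma.

LEMMA 1 (Sparse and Small Solutions). *Let $A\in\mathbb Z^{m\times n}$ and $d\in\mathbb Z^m$ have entries in $[-a..a]$. Put $R=a(n+1)$ and $M=(2R+1)^m$. If $Ax=d$ has a solution in $\mathbb N^n$, then it has one with at most $\log_2 M$ nonzero entries, all smaller than $M$.*

***Proof.*** Let $x$ be the lexicographically least solution in $\mathbb N^n$: minimize $x_1$, then $x_2$, and so on. Let $Y=\{y\in\mathbb N^n\mid y\le x\}$.

The map $y\mapsto Ay$ is injective on $Y$. Indeed, if $Ay=Ay'$ with $y\ne y'$, then $x+(y-y')$ and $x-(y-y')$ are both solutions in $\mathbb N^n$, and one of them lexicographically precedes $x$.

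Hence at most $M$ points $y\in Y$ satisfy $\|Ay\|\le R$. Among these points are:

- all $0/1$ vectors in $Y$. If $x$ has $h$ nonzero entries, there are $2^h$ of them.
- all vectors $\lfloor\lambda x\rfloor$ with $0\le\lambda\le1$, because
$$\|A\lfloor\lambda x\rfloor\|=\|\lambda d-A(\lambda x-\lfloor\lambda x\rfloor)\|\le a+an.$$
Their $j$-th coordinates take $x_j+1$ different values.

Therefore $2^h\le M$, and $x_j<M$ for every $j$. ∎

> 1. Normalize the input as in step 1 below, obtaining a formula $F$ of length $L$.
> 2. Let $M$ be the bound of Lemma 1 for $m=L$, $n=2^L+2L$ and $a=2^{L+1}$.
> 3. Guess at most $\log_2 M$ distinct Venn regions, a size below $M$ for each, and a value below $M$ for each $\mathbb N$-variable. Take all other regions to be empty.
> 4. Evaluate $F$ using equation (1), and accept if it is true.

**Figure 2.** An NP algorithm for QFBAPA satisfiability

We apply the lemma in three steps.

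***1. Normalizing atoms.*** Replace each set equality by two inclusions, and each inclusion $B_1\subseteq B_2$ by $|B_1\cap B_2^c|=0$. Write each integer variable as a difference of two $\mathbb N$-variables, and move all terms of each comparison to the left. In polynomial time this gives an equisatisfiable formula $F$ whose atoms have the forms $T=0$, $T\le0$ and $K\text{ dvd }T$. Let $L$ be its length.

***2. Venn regions.*** Let $s_1,\dots,s_p$ be the set variables. For $\beta\in\{0,1\}^p$, region $\beta$ consists of the elements that lie in $s_j$ exactly when $\beta_j=1$. Let $l_\beta$ be its size. Every choice of natural numbers $l_\beta$ is realized by some finite universe and sets. Reading $B$ as a propositional formula, we have

$$|B|=\sum_{\beta\text{ satisfies }B} l_\beta. \tag{1}$$

Each term $T$ is thus an affine function of the $l_\beta$ and the $\mathbb N$-variables. By induction on $T$, its coefficients and constant part have absolute value at most $2^{\text{length}(T)}\le2^L$.

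***3. One equation per atom.*** Suppose that $F$ has a model, and consider an atom with term $T$. Put $k=|K|$ if the atom is $K\text{ dvd }T$ with $K\neq0$, and $k=1$ otherwise. The truth of the atom depends only on the sign of $T$ and its residue modulo $k$.

The value of $T$ in the model can be written as $\sigma(r+kz_0)$ with $\sigma\in\{-1,0,1\}$, $r\in[1..k]$ and $z_0\in\mathbb N$. Form the equation

$$T=\sigma(r+kz),$$

where $z$ is a fresh unknown in $\mathbb N$. This equation fixes both the sign and the residue of $T$.

The model provides a solution of the resulting system. Every solution gives all atoms the same truth values as the model does, so it satisfies $F$. The system has at most $L$ equations and $2^L+2L$ unknowns, and its entries have absolute value at most $2^{L+1}$. By Lemma 1, one of the guesses in Figure 2 succeeds.

THEOREM 1. *Satisfiability of* QFBAPA *formulas, and in particular of* CBAC *constraints, is in NP and therefore in PSPACE.*

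***Proof.*** Every accepted guess describes a model, and we have just shown that a satisfiable formula has an accepted guess. Since $\log_2M=O(L^2)$, a guess has $O(L^4)$ bits. Only the guessed regions contribute to (1), so evaluation takes polynomial time. Trying all guesses in turn takes polynomial space. ∎

Both problems are thus NP-complete: as noted in [9], the constraint $|B|=1$ encodes propositional satisfiability of $B$.

## 4. Inclusion Diagrams and I-Trees

This section recalls the tractable class of [9] and translates it into binary trees with three kinds of inner nodes.

DEFINITION 1 (I-diagrams). *Fix finite collections of set names and predicate names. An* i-diagram *is either $\bot$, which has no models, or a partition of the set names into* nodes. *One node $\emptyset_d$ is distinguished, and each node $S$ carries:*

- *a set* $\mathsf{Sons}(S)$ *of nodes;*
- *two families of subsets of* $\mathsf{Sons}(S)$*, the* split views *and the* complete views*, with every son in some split view;*
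- *bounds* $\mathsf{CInf}(S),\mathsf{CSup}(S)\in\mathbb N$*, written in binary;*
- *a set $\Phi(S)$ of signed predicate names $+P$ and $-P$.*

*A* model *interprets the names as subsets of a finite universe $\Delta$. All names in a node $S$ denote the same set $\alpha(S)$, and a predicate name $P$ denotes a set $\Xi(P)$. We require $\alpha(\emptyset_d)=\emptyset$ and, for each $S$:*

- $\mathsf{CInf}(S)\le|\alpha(S)|\le\mathsf{CSup}(S)$*;*
- *the sets of each split view are pairwise disjoint subsets of $\alpha(S)$;*
- *the sets of each complete view have union $\alpha(S)$;*
- *$\alpha(S)\subseteq\Xi(P)$ if $+P\in\Phi(S)$, and $\alpha(S)\subseteq\Xi(P)^c$ if $-P\in\Phi(S)$.*

A *partial model* is a pair $(\Delta,\alpha)$ that meets the requirements not involving $\Xi$. We count every node among its own ancestors.

DEFINITION 2 (I-trees). *An* i-tree *is $\bot$ or an i-diagram with the following properties.*

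1. **Tree shape.** *The node $\emptyset_d$ is isolated, and the other nodes, if any, form a rooted tree under* $\mathsf{Sons}$.
2. **Independent views.** *At each node, the split views are nonempty and pairwise disjoint, and so are the complete views. Each complete view is a union of split views.*
3. **Independent signatures.** *If $S_1\ne S_2$, $-P\in\Phi(S_1)$ and $+P\in\Phi(S_2)$, then $S_1$ and $S_2$ have distinct ancestors in one split view, or have a common ancestor $S$ such that $\Phi(S)$ mentions $P$.*

The definition in [9] also excludes certain redundancies and uses a slightly stronger form of property 3. Every i-tree in that sense is therefore covered.

The i-tree $\bot$ is unsatisfiable and entails everything, so fix an i-tree $\mathcal T\ne\bot$. We make two changes that preserve its models.

- Set $\mathsf{CSup}(\emptyset_d)=0$. If there are other nodes, attach $\emptyset_d$ to the root in a split view of its own.
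- Call $S$ *contradictory* if, for some $P$, its ancestors between them carry both $+P$ and $-P$. Such a node is empty in every model, so set $\mathsf{CSup}(S)=0$.

LEMMA 2 (Predicates). *In a partial model of $\mathcal T$, let $U_P^+$ and $U_P^-$ be the unions of the sets $\alpha(S)$ with $+P\in\Phi(S)$ and $-P\in\Phi(S)$, respectively. Choosing $\Xi(P)=U_P^+$ or $\Xi(P)=\Delta\setminus U_P^-$ for each $P$ gives a model.*

***Proof.*** It suffices to show that $\alpha(S_1)\cap\alpha(S_2)=\emptyset$ whenever $-P\in\Phi(S_1)$ and $+P\in\Phi(S_2)$. This is clear if the two nodes have distinct ancestors in one split view. Otherwise a common ancestor mentions $P$; when $S_1=S_2$, the node itself does. One of the two nodes is then contradictory, and hence empty. ∎

DEFINITION 3 (Union trees). *A* union tree *is a rooted tree in which each node $v$ has integer bounds $\ell_v,u_v$, and each inner node has exactly two sons and a type:* disjoint, free *or* equal. *A* solution *assigns finite sets $X_v$ with $\ell_v\le|X_v|\le u_v$, such that $X_v=X_p\cup X_q$ whenever $v$ has sons $p,q$. Disjoint nodes also require $X_p\cap X_q=\emptyset$, and equal nodes require $X_p=X_q$.*

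LEMMA 3 (Translation). *In polynomial time we can build a union tree with a leaf $v(S)$ for each node $S$ of $\mathcal T$, such that the maps $S\mapsto X_{v(S)}$ arising from its solutions are exactly the maps $\alpha$ of partial models.*

***Proof.*** To *join* a nonempty list of trees is to combine them two at a time under new nodes of a given type. Joining a single tree leaves it unchanged. We build the tree for $S$ from the trees for its sons.

1. For each split view, join the trees of its members by disjoint nodes.
2. For each complete view, join the trees of its split views by free nodes.
3. For each split view in no complete view, join its tree with a new leaf by a free node.
4. Join a new leaf $v(S)$ and all trees from steps 2 and 3 by equal nodes.

Give $v(S)$ the bounds of $S$, and give the other new nodes the bounds $0$ and $\mathsf{CSup}(S)$. Because views are independent, the tree of each son is used exactly once. The result is therefore a tree with linearly many nodes.

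In a solution, step 4 gives the root of the tree for $S$ the set $X_{v(S)}$. Steps 1–3 then enforce the conditions on the views of $S$, and any finite $\Delta$ containing all the sets gives a partial model.

Conversely, given a partial model, assign $\alpha(S)$ to every leaf created for $S$ and take unions at inner nodes. The conditions on views ensure that all types are respected. Every node created for $S$ receives a subset of $\alpha(S)$, so the bounds hold too. ∎

## 5. Satisfiability of I-Trees

Figure 3 defines two integers $\mathit{lo}_v\ge0$ and $\mathit{hi}_v$ at each node of a union tree.

| node $v$ | $\mathit{lo}_v$ | $\mathit{hi}_v$ |
|---|---|---|
| leaf | $\max(\ell_v,0)$ | $u_v$ |
| disjoint | $\max(\ell_v,\ \mathit{lo}_p+\mathit{lo}_q)$ | $\min(u_v,\ \mathit{hi}_p+\mathit{hi}_q)$ |
| free | $\max(\ell_v,\ \mathit{lo}_p,\ \mathit{lo}_q)$ | $\min(u_v,\ \mathit{hi}_p+\mathit{hi}_q)$ |
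| equal | $\max(\ell_v,\ \mathit{lo}_p,\ \mathit{lo}_q)$ | $\min(u_v,\ \mathit{hi}_p,\ \mathit{hi}_q)$ |

**Figure 3.** Bottom-up computation of sizes, where $p,q$ are the sons of $v$

LEMMA 4 (Sizes). *A union tree has a solution if and only if $\mathit{lo}_w\le\mathit{hi}_w$ at every node $w$. In that case the possible sizes of the set at its root $v$ form the interval $[\mathit{lo}_v..\mathit{hi}_v]$.*

***Proof.*** We use induction on the tree. The claim is clear for a leaf, and it follows from the induction hypothesis if the subtree at either son has no solution.

Otherwise, the two subtrees can be solved independently with any root sizes $i\in[\mathit{lo}_p..\mathit{hi}_p]$ and $j\in[\mathit{lo}_q..\mathit{hi}_q]$, and with no others. By renaming the elements of one solution, we can give $X_p\cap X_q$ any size from $0$ to $\min(i,j)$. Before the bounds at $v$ are imposed, the attainable sizes $k$ of $X_v$ are therefore as follows.

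- *Disjoint:* $k=i+j$. These values fill $[\mathit{lo}_p+\mathit{lo}_q\,..\,\mathit{hi}_p+\mathit{hi}_q]$.
- *Free:* $\max(i,j)\le k\le i+j$. These values fill $[\max(\mathit{lo}_p,\mathit{lo}_q)\,..\,\mathit{hi}_p+\mathit{hi}_q]$, since for $k$ in this interval we can take $i=\min(k,\mathit{hi}_p)$ and $j=\min(k,\mathit{hi}_q)$.
- *Equal:* $k=i=j$. These values fill the intersection of the two intervals.

Intersecting with $[\ell_v..u_v]$ gives $[\mathit{lo}_v..\mathit{hi}_v]$ in each case. ∎

THEOREM 2. *Satisfiability of i-trees is decidable in polynomial time.*

***Proof.*** By Lemmas 2 and 3, $\mathcal T$ has a model exactly when its union tree has a solution. Lemma 4 decides this in one pass. ∎

## 6. Subsumption of I-Trees

We decide subsumption, that is, entailment, by searching for a counterexample. Apart from cardinality bounds, every condition of an i-diagram is refuted by a single element.

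LEMMA 5 (One Element). *Given a union tree and sets $\mathit{In}$ and $\mathit{Out}$ of its nodes, we can decide in polynomial time whether there are a solution and an element $x$ with $x\in X_v$ for all $v\in\mathit{In}$ and $x\notin X_v$ for all $v\in\mathit{Out}$.*

***Proof.*** A *marking* assigns a bit $e_v$ to each node, with value $1$ on $\mathit{In}$ and $0$ on $\mathit{Out}$. At an inner node with sons $p,q$ we require $e_v=\max(e_p,e_q)$. We also require $e_p+e_q\le1$ at disjoint nodes and $e_p=e_q$ at equal nodes. Call a marking *feasible* if the tree has a solution for the lowered bounds $\ell_v-e_v$ and $u_v-e_v$.

The desired solution and element exist exactly when some marking is feasible. In one direction, mark the nodes whose sets contain $x$, and delete $x$. In the other, add a fresh element to the sets at the marked nodes.

Let $\mathit{lo}^e_v$ and $\mathit{hi}^e_v$ be the values of Figure 3 for the lowered bounds. Let $W_v$ be the set of triples $(e_v,\mathit{lo}^e_v,\mathit{hi}^e_v)$, where $e$ ranges over the feasible markings of the subtree at $v$.

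By Lemma 4, we can compute $W_v$ bottom-up. Try each bit $e_v$ and, at an inner node, each pair of triples from $W_p\times W_q$. Check the marking conditions at $v$, apply Figure 3 with the lowered bounds, and keep the resulting triple if $\mathit{lo}^e_v\le\mathit{hi}^e_v$. A feasible marking exists exactly when the set at the root is nonempty.

It remains to bound $|W_v|$. Let $n_v$ be the number of nodes in the subtree at $v$. Each bound is lowered by $0$ or $1$, and $n_v=1+n_p+n_q$ at inner nodes. Induction along Figure 3 therefore gives

$$0\le \mathit{lo}_v-\mathit{lo}^e_v\le n_v,\qquad 0\le \mathit{hi}_v-\mathit{hi}^e_v\le n_v.$$

Hence $|W_v|\le2(n_v+1)^2$, and the computation takes polynomial time. ∎

THEOREM 3. *Given an i-tree $\mathcal T$ and an arbitrary i-diagram $\mathcal D$ over the same names, we can decide in polynomial time whether every model of $\mathcal T$ is a model of $\mathcal D$.*

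***Proof.*** If $\mathcal D=\bot$, apply Theorem 2. Otherwise, Definition 1 expresses $\mathcal D$ as a conjunction of polynomially many conditions of the forms below. For each condition, we test whether some model of $\mathcal T$ violates it.

By Lemmas 2 and 3, the interpretations of set names in models of $\mathcal T$ are exactly those given by solutions of its union tree. For a name $s$ in the node $S$ of $\mathcal T$, write $v(s)=v(S)$.

- $|s|\ge k$ or $|s|\le k$. Add the bound $|X_{v(s)}|\le k-1$ or $|X_{v(s)}|\ge k+1$, respectively, and apply Lemma 4.
- $s\cap s'=\emptyset$. Apply Lemma 5 with $\mathit{In}=\{v(s),v(s')\}$ and $\mathit{Out}=\emptyset$.
- $s\subseteq s_1\cup\dots\cup s_r$ with $r\ge0$. This form expresses emptiness, inclusion, equality of names and complete views. Apply Lemma 5 with $\mathit{In}=\{v(s)\}$ and $\mathit{Out}=\{v(s_1),\dots,v(s_r)\}$.
- $s\subseteq P$ or $s\subseteq P^c$. Every model has $U_P^+\subseteq\Xi(P)$, and Lemma 2 lets us arrange equality without changing $\alpha$. Thus $\mathcal T$ entails $s\subseteq P$ exactly when it entails $s\subseteq U_P^+$. Likewise, it entails $s\subseteq P^c$ exactly when it entails $s\subseteq U_P^-$. Both are conditions of the preceding form. ∎

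## 7. Related Work

***Boolean algebra with Presburger arithmetic.*** Counting Venn regions is the standard approach to this logic [7, 9]. Membership in NP, and the idea of guessing a few nonempty regions, are due to Kuncak and Rinard [8]; Schwarzentruber [14] gives a recent exposition. The bound on the number of regions in [8] is sharper than our $O(L^2)$. Our gain is that all the integer programming is confined to the proof of Lemma 1.

***Sparse solutions.*** Neither half of Lemma 1 is new as a kind of bound, and sharper forms of both are known. The pigeonhole argument on $0/1$ vectors is that of Eisenbrand and Shmonin [4]. The observation that the points below an extremal solution have distinct images goes back to Gomory's irreducible solutions [6]. Related arguments and bounds for vertices of the integer hull appear in [1, 2]. Rohwedder and Węgrzycki [13] use the sparsity of the lexicographically least solution.

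***Small solutions.*** Papadimitriou's bound [11] rests on Cramer's rule and a form of Farkas' lemma. Pottier [12] bounds minimal solutions by following lattice points near a line segment. Eisenbrand and Weismantel [5] obtain such paths from the Steinitz lemma, as do Dadush et al. [3, Lemma 3.1].

Lemma 1 combines these lines of argument, so that one extremal choice and one count bound both support and magnitude. Plain rounding suffices for the path. Its error is proportional to the exponentially large number of unknowns, but only the logarithm of that error enters the certificate size.

***Tree-shaped constraints.*** The class of i-trees and its tractability are due to [9]. A later paper by the same authors [10] takes entailment of tree-shaped formulas as its main result; our comparison of proofs refers to [9]. Lemmas 2 and 4 rework two ideas from the model construction in [9]: interpreting a predicate as a union of nodes, and realizing every size in an interval. The main departure is Lemma 5, which replaces strong consistency, the rewriting rules that enforce it, and the separate countermodel constructions. We have not tried to optimize the degree of the polynomial.

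## 8. Conclusions

We have given self-contained proofs of both main upper bounds of [9], the first in its later NP form. For QFBAPA, the least solution of a system with one equation per atom is already a short certificate. For i-trees, deleting one witness element changes the size intervals so little that all the possibilities can be listed.
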